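# How many slack variables does a constrained minimization problem need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamical systems approach to constrained minimization turns each inequality into an equation at the price of one slack variable. We ask how few additional variables can do this job. The constraints are assumed to be smooth, with linearly independent active gradients. The new equations have to be defined and regular near their solution set, this set has to project properly onto the feasible set, and nondegenerate minima have to become hyperbolic stable equilibria. If $m$ is the largest number of simultaneously active inequalities, the answer is $m$ or $m+1$, however many inequalities there are. Both values occur for every $m\ge2$. For the $n$-dimensional simplex the answer is $n$ if $n=1,3,7$, and $n+1$ otherwise. Among the simple polytopes of dimension $n\le3$, only the triangle needs more than $n$ slack variables.

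*AMS Subject Classification:* 90C30, 37N40, 57R40, 52B11.

## 1 Introduction

Many optimization problems have far more inequality constraints than can be active at one point. Let $D\subset\mathbb R^N$ be open, and let $f:D\to\mathbb R$, $g:D\to\mathbb R^l$, $k:D\to\mathbb R^p$ be smooth, which here always means $C^\infty$. We consider the problem

$$\text{Minimize } f \text{ on } \Gamma:=\{x\in D\mid g(x)=0,\ k(x)\ge0\}\neq\emptyset. \tag{1.1}$$

With $I(x):=\{i\mid k_i(x)=0\}$, we assume throughout:

(R) For every $x\in\Gamma$ the gradients of $g_1,\dots,g_l$ and of $k_i$, $i\in I(x)$, are linearly independent.

We put $n:=N-l$ and $m:=\max_{x\in\Gamma}|I(x)|$, so that $m\le n$.

Schropp (1999) treats (1.1) in two steps. First, $\Gamma$ is replaced by the manifold

$$M_*:=\{(x,y)\in D\times\mathbb R^p\mid g(x)=0,\ k(x)-y^2=0\}, \tag{1.2}$$

where the square is taken componentwise. Second, writing these equations as $h(w)=0$ and the projection onto $x$ as $\pi$, one integrates a system such as

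$$\dot w=G(w):=-(\mathrm{Id}-Q)\nabla(f\circ\pi)-Dh^T(DhDh^T)^{-1}h,\qquad Q:=Dh^T(DhDh^T)^{-1}Dh. \tag{1.3}$$

This system goes back to Yamashita (1980); see Goyens and Feppon (2026) for a recent account. Schropp points out the drawback that the dimension of (1.3) grows with each inequality. His alkylation example has 10 unknowns and 28 slack variables. Our question is whether this growth is necessary.

The effect of (1.2) on optimality conditions is well understood (Fukuda and Fukushima (2017), Ding and Wright (2023)), and Levin, Kileel and Boumal (2022) study general smooth parametrizations. To our knowledge, the least possible number of additional variables has not been considered.

Without regularity, real algebraic geometry provides answers. By a theorem of Motzkin, every semialgebraic set is the projection of an algebraic set with one more variable (see Pecker (1990)). Closest to our question is the work of Averkov and Bröcker (2010). They describe a bounded set given by polynomial inequalities, at most $m$ of which vanish at any of its points, by $m+1$ polynomial inequalities. For an $n$-dimensional polytope they need only $n$. However, one of their polynomials is the product of all constraints, and its gradient vanishes wherever two constraints are active. Squared slack variables then give singular equations, and (1.3) is undefined at the corners.

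In topology, lifting a map to an embedding by means of additional coordinates is a classical problem (see Akhmetiev and Melikhov (2017)). For finite coverings of $n$-manifolds, $n+1$ coordinates suffice (Hansen (1978)). Such general position bounds grow with the dimension.

We show that $m+1$ slack variables suffice with no loss of regularity or hyperbolicity, independently of $n$ and $p$, and that $m$ are necessary. Whether the last variable can be saved is a global question about $\Gamma$. We settle it for all simplices and for all simple polytopes of dimension at most three. The answers differ from those of the algebraic problem.

## 2 The main results

At $x\in\Gamma$, with $I=I(x)$, choose affine functions $u=(u_1,\dots,u_{n-|I|})$ vanishing at $x$ such that $(k_I,u)$ are local coordinates on $g^{-1}(0)$. We call $x$ a *nondegenerate solution* of (1.1) if, at $x$ and in these coordinates,

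$$\partial f/\partial k_i>0\ \ (i\in I),\qquad \partial f/\partial u=0,\qquad \partial^2f/\partial u^2\text{ is positive definite}.$$

These are the Kuhn-Tucker conditions with strict complementarity and the sufficient second order condition.

A *reformulation with $q$ slack variables* is a submersion $h:\Sigma\to\mathbb R^r$, with $\Sigma\subset D\times\mathbb R^q$ open, such that $\pi(x,z):=x$ is a proper map of $M:=h^{-1}(0)$ onto $\Gamma$. For compact $\Gamma$, properness means that $M$ is compact. The number and the form of the equations are free. A reformulation is *admissible* if, for every smooth $f$, each point of $M$ above a nondegenerate solution is a hyperbolic stable equilibrium of (1.3). The *slack number* $\sigma(\Gamma)$ is the least $q$ for which an admissible reformulation exists.

We first show that admissibility leaves no local freedom. Let $M$ be an $n$-manifold without boundary. A smooth proper surjection $\pi:M\to\Gamma$ is a *folded covering* if every $w\in M$ is the origin of local coordinates $(y_I,v)$, $I=I(\pi(w))$, in which

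$$k_i\circ\pi=y_i^2\quad(i\in I),\qquad u\circ\pi=v. \tag{2.1}$$

The existence of such coordinates does not depend on the choice of $u$. The manifold $M_*$ is an example. These maps are orbifold coverings of the kind studied for polytopes by Davis and Januszkiewicz (1991).

**Lemma 2.1** *Assume (R). A reformulation is admissible if and only if $\pi:M\to\Gamma$ is a folded covering. In this case the hyperbolic stable equilibria of (1.3) are exactly the points of $M$ above nondegenerate solutions. Moreover, $\sigma(\Gamma)$ is the least $q$ for which there are a folded covering $\pi:M\to\Gamma$ and a smooth map $z:M\to\mathbb R^q$ such that $(\pi,z):M\to\mathbb R^{N+q}$ is an injective immersion with trivial normal bundle.*

The slack number is determined up to one unit by the local quantity $m$.

**Theorem 2.2** *Assume (R).*

*(i) Every reformulation, admissible or not, has at least $m$ slack variables.*

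*(ii) There is an admissible reformulation with $m+1$ slack variables whose manifold is diffeomorphic to $M_*$ by a map preserving $x$. In particular,*
$$m\le\sigma(\Gamma)\le m+1.$$

*(iii) If some index set $J$ satisfies $|I(x)\cap J|\le1$ and $|I(x)\setminus J|\le m-1$ for all $x\in\Gamma$, then $\sigma(\Gamma)=m$.*

*(iv) For every $m\ge2$, both values $m$ and $m+1$ are attained by compact feasible sets.*

The variables in (ii) are explicit. After a suitable rescaling of the constraints, they are the moments $z_j=\sum_i i^jy_i$, $j=0,\dots,m$, of the classical slack vector.

From now on, a simple polytope of dimension $n\ge1$ is understood to lie in $\mathbb R^n$ and to be given by one affine inequality per facet. Then (R) holds and $m=n$. As long as the manifold $M_*$ is retained, (ii) is optimal for every such polytope.

**Theorem 2.3** *Let $\Gamma$ be a simple polytope of dimension $n$. If $z:M_*\to\mathbb R^q$ is continuous and $(\pi,z)$ is injective, then $q\ge n+1$.*

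Saving the last variable thus requires a different manifold. For the simplex this succeeds in exactly three dimensions.

**Theorem 2.4** *The simplex of dimension $n\ge1$ has slack number $n$ if $n\in\{1,3,7\}$, and $n+1$ otherwise.*

**Theorem 2.5** *A simple polytope of dimension $n\in\{1,2,3\}$ has slack number $n$, unless it is a triangle. The triangle has slack number $3$.*

## 3 Proof of the main results

Besides the four colour theorem (Appel and Haken (1989)), we use the following facts.

(T1) A continuous map $S^d\to\mathbb R^q$ which separates all antipodal pairs requires $q\ge d+1$. An odd map $S^d\to S^d$ has odd degree, so it does not extend over a compact manifold with boundary $S^d$ (Borsuk (1933)).

(T2) A stably trivial vector bundle of rank greater than $n$ over a closed $n$-manifold is trivial (Kervaire and Milnor (1963), Lemma 3.5).

(T3) For $n\ge1$, the projective space $\mathbb RP^n$ is stably parallelizable if and only if $n\in\{1,3,7\}$. Indeed, its tangent bundle is stably the sum of $n+1$ tautological line bundles. By Adams (1962), Theorem 7.4, this sum is stably trivial exactly if $2^{\phi(n)}$ divides $n+1$. Here $\phi(n)$ counts the integers in $[1,n]$ congruent to $0,1,2$ or $4$ modulo $8$. The spheres $S^1,S^3,S^7$ are parallelizable.

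(T4) The normal bundle of a closed orientable surface embedded in $\mathbb R^4$ has Euler class zero (Milnor and Stasheff (1974), Corollary 11.4). Being an oriented plane bundle, it is therefore trivial.

We write $\Gamma^\circ$ for the dense subset of $\Gamma$ on which no inequality is active.

*Proof of Lemma 2.1:* The equilibria of (1.3) are the critical points of $F:=f\circ\pi|_M$. At such a point the linearization is block triangular with diagonal blocks $-\operatorname{Hess}F$ and $-\mathrm{Id}$ (Schropp (1999), proof of Lemma 2.2). Hence the hyperbolic stable equilibria are the critical points of $F$ with positive definite Hessian.

For a folded covering we have $F=f(y_I^2,v)$. The origin is critical exactly if $\partial f/\partial u=0$. The Hessian is then the direct sum of $\operatorname{diag}(2\,\partial f/\partial k_i)$ and $\partial^2f/\partial u^2$. This proves admissibility and the description of the hyperbolic stable equilibria.

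Conversely, let the reformulation be admissible. For $w\in M$ put $x=\pi(w)$, $I=I(x)$, $c_i=k_i\circ\pi\ge0$ and $v=u\circ\pi$. The point $x$ is a nondegenerate solution for $f=\sum_{i\in I}k_i+|u|^2$, and $dc_i(w)=0$ for $i\in I$. Therefore

$$\sum_{i\in I}\operatorname{Hess}c_i(w)+2\sum_j dv_j(w)^2\quad\text{is positive definite on }T_wM. \tag{3.1}$$

*Step 1: the interior.* By (3.1) with $I=\emptyset$, $\pi$ immerses $M^\circ:=\pi^{-1}(\Gamma^\circ)$ onto the $n$-manifold $\Gamma^\circ$. All components of $M$ have the same dimension, so Sard's theorem gives $\dim M=n$. Thus $\pi$ is a local diffeomorphism on $M^\circ$.

The set $M^\circ$ is dense. Otherwise, choose $w$ with $|I|$ minimal in a nonempty open set missing $M^\circ$. Then the $c_i$, $i\in I$, vanish identically near $w$. The form (3.1) has rank at most $n-|I|<n$, a contradiction.

*Step 2: $\pi:M\to\Gamma$ is open.* By (3.1), $w$ is isolated in its fibre. Let $K$ be an arbitrarily small compact ball around $w$ with $x\notin\pi(\partial K)$. Choose an open neighbourhood $U$ of $x$ in $\Gamma$ which misses $\pi(\partial K)$ and for which $U^\circ:=U\cap\Gamma^\circ$ is connected. The set $\pi(K)\cap U^\circ$ is closed in $U^\circ$, and it is open and nonempty by Step 1. So the compact set $\pi(K)$ contains $U^\circ$, and hence $U$.

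*Step 3: the Hessians.* Let $\rho_i$ be the rank of $\operatorname{Hess}c_i(w)$, $i\in I$. The zeros of $c_i$ are critical points. Near $w$ they therefore lie in a submanifold $H_i$ of codimension $\rho_i$, defined by $\rho_i$ suitable partial derivatives of $c_i$. Its tangent space at $w$ is the kernel of the Hessian.

By Step 2, $\pi(H_i)$ contains a neighbourhood of $x$ in the $(n-1)$-dimensional set $\Gamma\cap\{k_i=0\}$. Hence $\rho_i\le1$, and $\operatorname{Hess}c_i(w)=2\ell_i^2$ for a linear form $\ell_i$. By (3.1), the $n$ forms $\ell_i$, $dv_j(w)$ are a basis. In particular, each $H_i$ is a hypersurface.

*Step 4: the normal form.* Choose defining functions $t_i$ of $H_i$ with $dt_i(w)=\ell_i$. Then $(t_I,v)$ are coordinates on a small cube around $w$. We have $c_i=t_i^2+O(|(t,v)|^3)$, and $c_i>0$ where $t_i\ne0$. The Jacobian determinant of $(c_I,v)$ equals

$$\prod_{i\in I}2t_i+O(|(t,v)|^{|I|+1}).$$

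Each open orthant of the cube, given by prescribing the signs of the $t_i$, is connected and lies in $M^\circ$. So the determinant has constant sign there. Approaching $w$ along a ray with $v=0$ and all $|t_i|$ equal, we see that this is the sign of $\prod t_i$.

Consequently the determinant vanishes on the walls $t_i=0$, and the walls miss $M^\circ$. At a point where $t_i$ is the only vanishing component of $t$, this forces $c_i=0$. By continuity, $c_i$ vanishes on the whole wall. Since $c_i\ge0$, Taylor's formula gives $c_i=a_it_i^2$ with $a_i$ smooth and $a_i(w)=1$. The functions $y_i=t_i\sqrt{a_i}$ yield (2.1).

For the last assertion, note that a regular zero set has trivial normal bundle. Conversely, a map $(\pi,z)$ as described is proper into $D\times\mathbb R^q$, and so it is an embedding. Its image has a tubular neighbourhood $\Sigma\cong M\times\mathbb R^r$, and the second projection serves as $h$. ∎

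Our constructions use the following notion. A smooth map $\kappa$ with values in $\mathbb R^s$, defined near $\Gamma$ and nonnegative on $\Gamma$, is a *substitute* for $k$ if the following holds at each $x\in\Gamma$. The components of $\kappa$ vanishing at $x$ correspond bijectively to the $k_i$, $i\in I(x)$, and near $x$ each of them is the corresponding $k_i$ times a positive smooth function. For instance, one may multiply together constraints no two of which are ever active at the same point.

Near $\Gamma$, the constraints $g=0$, $\kappa\ge0$ describe $\Gamma$ and satisfy (R). Hence

$$M(\kappa):=\{(x,y)\in\Gamma\times\mathbb R^s\mid y^2=\kappa(x)\}$$

is a folded covering, and it is the regular zero set of $(g,\kappa-y^2)$ in an open set. At $(x,y)$ we have

$$\ker d\pi=\{(0,\eta)\mid y_c\eta_c=0\text{ for all }c\}. \tag{3.2}$$

For the lower bounds we classify folded coverings by the standard reflection group argument. Let $\Delta^d=\{x\in\mathbb R^{d+1}\mid x\ge0,\ \sum x_i=1\}$, and let $E=\{\pm1\}^{d+1}$ act on $S^d$ by sign changes.

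**Lemma 3.1** *Let $C\subset\Delta^d$ be convex and relatively open, and suppose that any two of the constraints $x_i\ge0$ are simultaneously active somewhere on $C$. Put $\hat C=\{y\in S^d\mid y^2\in C\}$. For every folded covering $\pi:M\to C$ there are a subgroup $H\subset E$ acting freely on $\hat C$ and an open embedding $\hat C/H\to M$ commuting with the projections to $C$.*

*Proof:* By properness and (2.1), each $x\in C$ has a coordinate box $U$ whose preimage is a finite disjoint union of cubes on which (2.1) holds. In particular, $\pi$ is a finite covering over the convex set $C^\circ$, and therefore a trivial one. Let $X$ be the set of its continuous sections. Over $U^\circ$, each section fills one open orthant of one cube. So every section extends continuously to $C$.

For $i\in I(x)$, the reflection $y_i\mapsto-y_i$ of the cubes defines an involution $s_i$ of $X$. At the points of $U$ where only the constraint $i$ is active, $s_ia$ is the only section other than $a$ that agrees with $a$. Hence $s_i$ is locally constant as $x$ varies in the convex set $C\cap\{x_i=0\}$, and so it does not depend on $x$. Looking at a point where $i$ and $j$ are both active, we see that $s_i$ and $s_j$ commute.

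Thus $E$ acts on $X$. The subgroup $E_x$ generated by the sign changes in $I(x)$ acts freely, and $a(x)=a'(x)$ holds exactly if $a'\in E_xa$.

Fix $a\in X$ and let $H$ be its stabilizer. Since $H\cap E_x$ is trivial for all $x$, the group $H$ acts freely on $\hat C$. The map
$$\rho:\hat C\to M,\qquad \rho(\gamma\sqrt x):=(\gamma a)(x),\quad\gamma\in E,$$
is well defined. In the coordinates (2.1) it merely changes signs, so it is a local diffeomorphism. Finally, $\rho(\gamma\sqrt x)=\rho(\gamma'\sqrt x)$ exactly if $\gamma'\in\gamma HE_x$. So the nonempty fibres of $\rho$ are the orbits of $H$. ∎

*Proof of Theorem 2.2:* (i) Sard's theorem gives $\dim M\ge n$. Let $w$ lie above a point with $m$ active constraints. The corresponding functions $k_i\circ\pi$ are minimal at $w$, so $d\pi(w)$ has rank at most $n-m$ by (R). Its kernel has dimension at least $m$ and lies in $\{0\}\times\mathbb R^q$.

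(ii) and (iii). We prove the following claim.

*Let $\kappa$ be a substitute with $s$ components, and suppose that at most $q-1$ of $\kappa_1,\dots,\kappa_{s-1}$ vanish at any point of $\Gamma$. Then $M(\kappa)$ has a map $z$ to $\mathbb R^q$ as in Lemma 2.1.*

For (ii) we apply it with $\kappa=k$ and $q=m+1$. For (iii) we take the $k_i$, $i\notin J$, followed by $\prod_{i\in J}k_i$, and $q=m$.

If $s\le q$, take $z=(y,0)$. Let $s>q$, and let $B$ be the $q\times s$ matrix with columns $b_c=(1,c,\dots,c^{q-1})^T$. Any $q$ columns are independent. So there is $\alpha>0$ with

$$|B\eta|\ge\alpha\max_c|\eta_c|\quad\text{whenever $\eta$ has at most $q$ nonzero entries.} \tag{3.3}$$

Put $\beta=\sum_c|b_c|$. For $x\in\Gamma$, let $\lambda(x)>0$ be the $q$-th smallest of the numbers $\sqrt{\kappa_c(x)}$, $c<s$, and let $\mu(x)=\max_{c\le s}\sqrt{\kappa_c(x)}$. Both functions are continuous. A partition of unity gives a smooth $\varepsilon:D\to(0,1)$ with $\varepsilon\beta\mu<\alpha\lambda$ on $\Gamma$. If $\Gamma$ is compact, a constant will do.

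Put $\tilde\kappa_c=\varepsilon^{2c}\kappa_c$. Rescaling $y$ identifies $M(\kappa)$ with $M:=M(\tilde\kappa)$. On $M$ we define $z=By$.

*Immersion.* On $M$, at most $q$ entries of $y$ vanish. By (3.2) and (3.3), $dz$ is injective on $\ker d\pi$.

*Injectivity.* Let $(x,y)\ne(x,y')$ lie in $M$, and put $S=\{c\mid y_c\ne y'_c\}$. For $c\in S$ we have $y_c'=-y_c\neq0$, so $By-By'=2\sum_{c\in S}y_cb_c$. If $|S|\le q$, this is nonzero by (3.3).

Otherwise, let $T$ consist of the $q$ smallest elements of $S$, and put $j=\max T<s$. Some $c\in T$ satisfies $\sqrt{\kappa_c}\ge\lambda$, and hence $|y_c|\ge\varepsilon^j\lambda$. For $c\in S\setminus T$ we have $|y_c|\le\varepsilon^{j+1}\mu$. Therefore

$$\Big|\sum_{c\in S}y_cb_c\Big|\ge\varepsilon^j(\alpha\lambda-\varepsilon\beta\mu)>0.$$

*The normal bundle.* Let $Z=\ker B$. The map $\mathrm{Id}\times B$ is onto with kernel $\{0\}\times Z$, and the derivative of $(g,\tilde\kappa-y^2)$ is onto with kernel $TM$. These maps identify the normal bundle of $(\pi,z)$ with

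$$\mathbb R^{N+s}/(TM+\{0\}\times Z)\ \cong\ \mathbb R^l\oplus\big(\mathbb R^s/\operatorname{diag}(y)Z\big).$$

Let $Y$ be the open set of all $y\in\mathbb R^s$ with at most $q$ zero entries. A nonzero vector of $Z$ has at least $q+1$ nonzero entries, so $\operatorname{diag}(y)$ is injective on $Z$ for $y\in Y$. Thus the right hand side is a vector bundle over $Y$, and the normal bundle is its pullback under $y:M\to Y$.

Now move $y_s$ linearly to $1$, and then $y_1,\dots,y_{s-1}$, one after the other. At any time, at most $q-1$ of the resting coordinates vanish. So this homotopy stays in $Y$. It ends at a constant map, and hence the normal bundle is trivial. This proves the claim.

(iv) The cube $[0,1]^m$ has slack number $m$, by (iii) with $J$ a pair of opposite facets. For the other value, consider

$$\Gamma=\{(x,t)\in\Delta^{m+1}\times\mathbb R\mid |x|^2+t^2=3/4\},\qquad x=(x_0,\dots,x_{m+1}).$$

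Condition (R) could fail only if $t=0$ and all nonzero $x_i$ are equal. This is impossible, since $3/4$ is not the reciprocal of an integer. The active sets are exactly the sets of at most $m$ indices.

The part $t>0$ is a graph over the convex set $C=\{x\in\Delta^{m+1}\mid|x|^2<3/4\}$. Restrict an admissible reformulation to this part. Since $m\ge2$, Lemma 3.1 applies. As $H$ acts freely, each of its nontrivial elements changes at least $m+1$ signs.

Let $\gamma_i$ change all signs except that of $y_i$. The product $\gamma_0\gamma_1$ changes only two signs, so we may assume $\gamma_0\notin H$. Then every nontrivial element of $H$ changes the sign of $y_0$. The $m$-sphere

$$y_0=1/\sqrt2,\qquad y_1^2+\dots+y_{m+1}^2=1/2$$

lies in $\hat C$, because $|y^2|^2\le1/2$ on it. It therefore injects into $M$. Its antipodal points have the same image in $\Gamma$, so $z$ separates them. By (T1), $q\ge m+1$. ∎

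*Proof of Theorem 2.3:* The folding used here was suggested by the cycles with which Avramidi, Davis, Okun and Schreve (2016) detect van Kampen obstructions.

Suppose $q\le n$. Appending zeros, we may assume $q=n$. Let $I$ be the active set of a vertex. Define $\theta:M_*\to M_*$ by keeping $x$, replacing $y_i$ by $-y_i$ for $i\in I$, and replacing $y_i$ by $|y_i|$ for $i\notin I$. This continuous map has exactly one fixed point $w_0$, namely the point above the vertex with $y\ge0$. So $\Phi:=z-z\circ\theta$ vanishes only at $w_0$.

Near $w_0$, the $y_i$, $i\in I$, are coordinates, $\theta$ is the map $y_I\mapsto-y_I$, and $\Phi$ is odd. Thus $\Phi/|\Phi|$ is an odd map from the boundary of a small ball around $w_0$ to $S^{n-1}$. It extends over the complement of the open ball in the closed manifold $M_*$. This contradicts (T1). ∎

For the remaining upper bounds, let $\Gamma$ be a simple polytope of dimension $n$, and let $\kappa$ be a substitute with $s>n$ components. Then $y\ne0$ on $M(\kappa)$. The quotient $\bar M(\kappa)$ by the involution $y\mapsto-y$ is a compact folded covering. It is a regular zero set in an open subset of
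$$\mathbb R^n\times\big((\mathbb R^s\setminus\{0\})/\pm\big)\cong\mathbb R^{n+1}\times\mathbb RP^{s-1}.$$
By (T3),

$$\bar M(\kappa)\text{ is stably parallelizable if } s\in\{2,4,8\}. \tag{3.4}$$

**Lemma 3.2** *If a simple polytope $\Gamma$ of dimension $n\in\{1,3,7\}$ has a substitute $\kappa$ with $n+1$ components, then $\sigma(\Gamma)=n$.*

*Proof:* We use the device of Hopf (1940), who embedded projective spaces by multiplying polynomials. Let $P_y$ be the polynomial of degree at most $n$ with $P_y(c)=y_c$ for $c=1,\dots,n+1$. On $\bar M(\kappa)$ put

$$z_j=P_y(n+1+j)^2,\qquad j=1,\dots,n.$$

The pair $(x,z)$ determines $P_y^2$ at $2n+1$ points, and so it determines $y$ up to sign. If $(0,\eta)$ lies in the kernels of $d\pi$ and $dz$, then $P_yP_\eta$ vanishes at these $2n+1$ points. Since $P_y\neq0$, this gives $\eta=0$. Thus $(\pi,z)$ is an injective immersion into $\mathbb R^{2n}$.

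Its normal bundle $\nu$ has rank $n$ and is stably trivial by (3.4). By (T2), $\nu\oplus\mathbb R$ is trivial. In a trivialization, the summand $\mathbb R$ defines a map $e:\bar M(\kappa)\to S^n$ with $\nu\cong e^*TS^n$. As $S^n$ is parallelizable, $\nu$ is trivial. Lemma 2.1 and Theorem 2.2(i) finish the proof. ∎

*Proof of Theorem 2.4:* For $n\in\{1,3,7\}$, apply Lemma 3.2 with $\kappa=k$.

For any other $n$, identify the simplex with $\Delta^n$ and apply Lemma 3.1 to the manifold $M$ of an admissible reformulation. Every sign change except $-\mathrm{Id}$ has a fixed point on $S^n$. So $M$ contains $S^n$ or $\mathbb RP^n$ as an open subset. Being a regular zero set, $M$ is stably parallelizable, and (T3) excludes $\mathbb RP^n$.

Antipodal points of $S^n$ lie above the same point of the simplex, so $z$ separates them. Now (T1) gives $q\ge n+1$, and (1.2) attains this value. ∎

*Proof of Theorem 2.5:* The interval and the triangle are covered by Theorem 2.4.

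For $n=3$, colour the facets with four colours so that facets sharing an edge get different colours. In a simple polytope, facets of the same colour are then disjoint. The products of the constraints of each colour form a substitute with four components, an empty product being $1$. So Lemma 3.2 applies. The manifold obtained in this way is a known orientable small cover (Nakayama and Nishimura (2005)).

For a polygon with an even number of edges, apply Theorem 2.2(iii) with $J$ consisting of every second edge. It remains to treat polygons with an odd number $p\ge5$ of edges. Put

$$(\omega_1,\omega_2,\omega_3,\omega_4)=(3+\mathrm i,\ \mathrm i,\ 1+\mathrm i,\ 1).$$

These complex numbers are pairwise independent over $\mathbb R$. We shall construct a substitute $\kappa$ with four components such that

$$\sum_{c\in T}\omega_cy_c\ne0\quad\text{on }M(\kappa)\text{ for every set $T$ of three indices.} \tag{3.5}$$

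*Condition (3.5) suffices.* Let $\zeta(y)=\sum_c\omega_cy_c$, and put $z=\zeta(y)^2\in\mathbb C=\mathbb R^2$ on $\bar M(\kappa)$. Suppose that $(x,y)$ and $(x,y')$ give the same $z$. Replacing $y'$ by $-y'$ if necessary, we have $\zeta(y)=\zeta(y')$. With $S=\{c\mid y_c\ne y_c'\}$ we obtain $\sum_{c\in S}\omega_cy_c=0$, and no term of this sum vanishes. Pairwise independence excludes $|S|=1,2$, and (3.5) excludes $|S|=3$. Hence $y'=\pm y$.

Next, let $(0,\eta)\neq0$ lie in $\ker d\pi$. Then some $y_c$ vanishes, so $\zeta(y)\ne0$ by (3.5). At most two entries of $\eta$ are nonzero, so $dz(0,\eta)=2\zeta(y)\zeta(\eta)\ne0$.

Thus $(\pi,z)$ embeds the closed surface $\bar M(\kappa)$ in $\mathbb R^4$. This surface is orientable by (3.4), and its normal bundle is trivial by (T4). So $\sigma(\Gamma)=2$.

*A pentagon.* On $\Pi=\{(a,b)\in[0,4]^2\mid a+b\le6\}$ take

$$\kappa=\big(4(4-a)(4-b),\ \ 4a,\ \ 9b,\ \ 6000\,(6-a-b)\big).$$

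This is a substitute, because the edges $a=4$ and $b=4$ are disjoint.

If the sum in (3.5) vanishes for $T=\{1,2,3\}$, then $y_2=2y_1$ and $y_3=-3y_1$. This means $\kappa_1=a=b$. But $a=b$ implies $a\le3$ and $\kappa_1\ge4$, a contradiction.

Suppose that the sum vanishes for a set $T$ containing $4$. Its imaginary part shows that two of $\kappa_1,\kappa_2,\kappa_3$ coincide. Its real part then gives $\kappa_4\le9\max(\kappa_1,\kappa_2,\kappa_3)\le576$. So $a+b\ge5.9$ and $a,b\ge1.9$. It follows that

$$\kappa_1\le(8-a-b)^2\le4.41<7.6\le\kappa_2\le16<17.1\le\kappa_3,$$

which is again a contradiction. Hence (3.5) holds for $\Pi$.

*Arbitrary odd $p\ge5$.* Let $L_1,\dots,L_5$ be the affine constraints of $\Pi$ in cyclic order. Label the edges of the $p$-gon $\Gamma$ cyclically by $1,2,3$, followed by $(p-3)/2$ copies of $4,5$. Adjacent edges of $\Gamma$ then carry the labels of adjacent edges of $\Pi$. Let $K_e$ be the product of the constraints of $\Gamma$ with label $e$.

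Near each $x\in\Gamma$ there is an affine map $\varphi_x$ such that every $L_e\circ\varphi_x$ equals $K_e$ times a positive smooth function. Indeed, map an interior point to an interior point, an edge to the edge with its label, and a corner to the corresponding corner.

Glue these maps by a partition of unity. Since the $L_e$ are affine, the resulting map $\varphi$ has the same property near all of $\Gamma$. Hence $\varphi(\Gamma)\subset\Pi$, and $\kappa\circ\varphi$ is a substitute on $\Gamma$. Condition (3.5) depends only on the values taken by the substitute, so $\kappa\circ\varphi$ satisfies it. ∎

## 4 Applications and remarks

The reduction in Theorem 2.2(ii) can be made without changing the motion of $x$. Schropp (1999), Lemma 2.5, relates SQP methods to the preconditioned systems

$$\dot w=\big((\mathrm{Id}-Q)W+Q\big)^{-1}G(w),\qquad W(w)\text{ symmetric and positive definite}. \tag{4.1}$$

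On $M$, this is the negative gradient flow of $f\circ\pi$ in the metric induced by $W$. Choose $W$ so that the diffeomorphism $M_*\to M$ is an isometry. Then, for all $f$ at once, the trajectories of (4.1) on $M\subset\mathbb R^{N+m+1}$ have the same $x$-components as those of (1.3) on $M_*\subset\mathbb R^{N+p}$. By Theorem 2.3, no such conjugacy exists with fewer variables when $\Gamma$ is a simple polytope.

The saving can be arbitrarily large. The dual of a cyclic 4-polytope may have any number $p\ge5$ of facets. Any two of them meet, so no two constraints can share a slack variable through their product. Nevertheless, five slack variables suffice. In Schropp's alkylation problem we have $N=10$, $l=3$ and $p=28$. On any domain where (R) holds, as the classical system also requires, the dimension drops from 38 to at most 18.

Our equations are defined near their solution set, which is where (1.3) is posed. One further variable makes them global. Choose smooth functions $\psi,\chi:D\times\mathbb R^q\to[0,1]$ supported in $\Sigma$, with $\psi=1$ near $M$ and $\chi=1$ on the support of $\psi$. The equations $\chi h=0$, $t^2=2\psi-1$ are defined on all of $D\times\mathbb R^{q+1}$, and they have the regular solution set $M\times\{\pm1\}$.

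The results concern dimension, and we make no claim about computing times. The weights $\varepsilon^c$ bring different sheets of $M$ close together, so a practical implementation would have to control the conditioning. For simple polytopes of dimension $n\ge4$ not covered by Theorem 2.2(iii), Theorem 2.4 or Lemma 3.2, we have not decided between the values $n$ and $n+1$.

## References

Adams, J.F. (1962): Vector fields on spheres, *Ann. of Math.* **75**, 603-632.

Akhmetiev, P.M., Melikhov, S.A. (2017): Projected and near-projected embeddings, arXiv:1711.03520.

Appel, K., Haken, W. (1989): *Every planar map is four colorable*, Contemp. Math. **98**, AMS.

Averkov, G., Bröcker, L. (2010): Minimal polynomial descriptions of polyhedra and special semialgebraic sets, arXiv:1002.0921.

Avramidi, G., Davis, M.W., Okun, B., Schreve, K. (2016): The action dimension of right-angled Artin groups, *Bull. London Math. Soc.* **48**, 115-126.

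Borsuk, K. (1933): Drei Sätze über die $n$-dimensionale euklidische Sphäre, *Fund. Math.* **20**, 177-190.

Davis, M.W., Januszkiewicz, T. (1991): Convex polytopes, Coxeter orbifolds and torus actions, *Duke Math. J.* **62**, 417-451.

Ding, L., Wright, S.J. (2023): On squared-variable formulations, arXiv:2310.01784.

Fukuda, E.H., Fukushima, M. (2017): A note on the squared slack variables technique for nonlinear optimization, *J. Oper. Res. Soc. Japan* **60**, 262-270.

Goyens, F., Feppon, F. (2026): The Riemannian landing method: from projected gradient flows to SQP, arXiv:2603.24309.

Hansen, V.L. (1978): Embedding finite covering spaces into trivial bundles, *Math. Ann.* **236**, 239-243.

Hopf, H. (1940): Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven Räume, *Vierteljschr. Naturforsch. Ges. Zürich* **85**, 165-177.

Kervaire, M.A., Milnor, J.W. (1963): Groups of homotopy spheres I, *Ann. of Math.* **77**, 504-537.

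Levin, E., Kileel, J., Boumal, N. (2022): The effect of smooth parametrizations on nonconvex optimization landscapes, arXiv:2207.03512.

Milnor, J.W., Stasheff, J.D. (1974): *Characteristic classes*, Princeton University Press.

Nakayama, H., Nishimura, Y. (2005): The orientability of small covers and coloring simple polytopes, *Osaka J. Math.* **42**, 243-256.

Pecker, D. (1990): On the elimination of algebraic inequalities, *Pacific J. Math.* **146**, 305-314.

Schropp, J. (1999): A dynamical systems approach to constrained minimization, *Konstanzer Schriften in Mathematik und Informatik* **89**.

Yamashita, H. (1980): A differential equation approach to nonlinear programming, *Math. Prog.* **18**, 155-168.
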